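\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[small]{titlesec}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{noitemsep,topsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}

\begin{document}

\title{A Quadratic Query Speed-up for Mergeable Monte Carlo without Moment Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
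\maketitle

\begin{abstract}
Blanchet, Szegedy and Wang showed that the quadratic quantum speed-up for estimating a mean survives infinite variance, if the algorithm is told a moment bound. We show that the speed-up needs no moments and is not special to means. Consider any classical procedure that reduces $N$ i.i.d.\ samples by merging $s$-bit summaries along a balanced binary tree, with one merge rule per level and $s\le N^{1/8}$. For every input distribution, we sample its output to any fixed total variation error with $\sqrt N\,\mathrm{poly}(s,\log N)$ calls to the code of a single sample. More generally, $q$ coherent calls to a code of the output can be simulated with $\tilde{\cO}(\sqrt N s^{\cO(1)}+q\sqrt{Ns})$ calls. The second term is optimal up to logarithmic factors once $s$ exceeds a constant times $\log^2(qN)$. Examples, all at finite precision, include the law of a heavy-tailed sample mean, waiting times in queues and products of small random matrices. Our bounds count calls to the code. We do not bound the number of other gates.
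\end{abstract}

\section{Introduction}

Many Monte Carlo computations draw a large number of independent samples and keep very little of them. The sample mean keeps a sum. A simulation of a single-server queue keeps a sum and a running maximum, and a quantile sketch keeps a few representatives. In each case the summaries of two batches can be combined into a summary of both. Such summaries are called \emph{mergeable}, and they are a standard abstraction for parallel data processing \cite{FMS10,ACH13}.

Quantum speed-ups for Monte Carlo have mostly been found one statistic and one hypothesis at a time. Heinrich \cite{Hei02} treated averages of $L_p$-bounded sequences. Montanaro \cite{Mon15} treated means under a variance bound, and Hamoudi \cite{Ham21} and Kothari and O'Donnell \cite{KO23} sharpened his result. Blanchet, Szegedy and Wang \cite{BSW24} found the optimal complexity under a given bound on the $(1+\delta)^{\rm th}$ moment. There are also speed-ups for random vectors \cite{CHJ22,LLA26} and nested expectations \cite{BHSW25}. The last section of \cite{BSW24} raises a broader question. Its authors notice that the moment bound serves only to tune the estimator. They ask how much it really matters, and they look for an algorithm that does not depend on $\delta$.

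We show that the size of the summary is enough to guarantee a speed-up. Every merge procedure with polylogarithmic summaries can be simulated with $\tilde{\cO}(\sqrt N)$ calls in place of $N$ samples. The simulator is told nothing about the distribution, and it reproduces the whole law of the output. It can also be used coherently. For example, the probability of an event determined by the summary can be estimated to accuracy $\eta$ with $\tilde{\cO}(\sqrt N/\eta)$ calls. Direct quantum Monte Carlo uses $\cO(N/\eta)$ calls and direct classical simulation uses $\cO(N/\eta^2)$.

We know of no earlier general quadratic simulation of this kind. Sample-to-query lifting \cite{WZ23} and oracle sketching \cite{ZZN26} go in the opposite direction, replacing $q$ queries by about $q^2$ samples. Quantum fast-forwarding \cite{AS19} applies a power of a reversible transition matrix to a vector of amplitudes, which is different from sampling the chain.

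The proof borrows several ideas. We keep a pool of samples in superposition and reuse it, as quantum walk algorithms do \cite{Amb07,BCSS23}. We read the pool through a random subsample. Blanc \cite{Bla23} showed that subsampling with short outputs is stable, and Chen, O'Donnell, Pelecanos and Wright \cite{COPW26} measure the damage to a product state by a decomposition like the one in our Lemma~\ref{lem:J}. We account for queries with the adversary bound for state conversion \cite{LMRSS11,Bel15,BY23}. The main new step is Proposition~\ref{prop:step}. It separates the cost of a pool into means and rare events, so that pools can be nested while the factor $\sqrt s$ is paid only once.

\section{Quantum Monte Carlo for merge procedures}

A \emph{merge procedure} with $N=2^h\ge2$ samples and $s$-bit summaries consists of a set $\Sigma$ with $|\Sigma|\le 2^s$, where $s\ge1$, and of rules $M_1,\dots,M_h:\Sigma\times\Sigma\to\Sigma$. The rules may be randomized and need not be associative. The leaves of a complete binary tree receive $N$ independent samples from a law $P$ on $\Sigma$. Each node at height $j$ applies $M_j$ to its two children, with fresh randomness. We write $P^\star$ for the law of the root.

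\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Take a merge procedure with $s\le N^{1/8}$, a quantum algorithm $\cB$ that makes $q\ge1$ calls to a code, and $\epsilon\in(0,1/2]$. Put $\lambda=\log_2(qN/\epsilon)$. There is a quantum algorithm that makes at most
\[
c\,\epsilon^{-2}\lambda^{c}\,\sqrt N\,\bigl(s^{c}+q\sqrt s\bigr)
\]
calls and, for every law $P$ and every code of $P$, has output within total variation distance $\epsilon$ of the output of $\cB$ on some code of $P^\star$.
\end{theorem}

Two choices of $\cB$ are of particular interest. The first calls the code once and measures. The second is the estimator of \cite{KO23}, which makes $\cO(q)$ calls to any code and has error at most $\sigma/q$ with probability $0.9$, where $\sigma$ is the standard deviation.

\begin{corollary}\label{cor:main}
Let $s\le N^{1/8}$.
\begin{enumerate}
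\item For each fixed $\epsilon$, one can sample within total variation distance $\epsilon$ of $P^\star$ with $\sqrt N\,(s\log N)^{\cO(1)}$ calls.
\item For $g:\Sigma\to\mathbb R$ and $Y\sim P^\star$, one can estimate $\bE[g(Y)]$ within $\sigma(g(Y))/q$, with probability $0.8$, using $\tilde{\cO}(\sqrt N s^{\cO(1)}+q\sqrt{Ns})$ calls.
\end{enumerate}
\end{corollary}

\begin{remark}
The first term in Theorem~\ref{thm:main} is a set-up cost that is paid once. The second term is nearly optimal, by Theorem~\ref{thm:lower}. The constant $c$ in our proof is large, and we have not tried to reduce it.
\end{remark}

\section{The Model}

\noindent{\bf The code.} We use the access model of \cite{KO23,BSW24}. A \emph{code} of $P$ is a unitary $U$ on $\bC^\Sigma\otimes\cG$ such that measuring the first register of $U|0\rangle$ gives a sample from $P$. The finite-dimensional register $\cG$ may hold arbitrary garbage. A call is an application of controlled-$U$ or its inverse. Operations that do not depend on $U$ are free. An algorithm is specified for each value of $\dim\cG$.

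\medskip\noindent{\bf Raw samples and infinite random variables.} The map from a raw sample to its summary is treated as part of the code. For a real random variable this map includes rounding to a finite grid. Section~\ref{sec:takeaway} gives a grid that depends only on $N$.

\medskip\noindent{\bf Families of states.} Fix the space of the input code. The letters $x,y$ range over its unit vectors, which are the possible values of $U|0\rangle$. A \emph{family} assigns to each $x$ a unit vector $\psi_x$ in some space $\cH=\bC^\Sigma\otimes\cG'$. The \emph{input family} is $\psi_x=x$. For any family, $P_x$ is the law of the first register, and
\[
\kappa=\ip{\psi_x}{\psi_y},\qquad d=\psi_x-\psi_y .
\]
Adjoin to $\cH$ a new unit vector $e\perp\cH$, and put
\[
\chi_x=e-\psi_x,\qquad R_x=I-\chi_x\chi_x^\dagger .
\]
The reflection $R_x$ exchanges $e$ and $\psi_x$. We have
\begin{equation}\label{eq:R}
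R_xv=v+\ip{\psi_x}{v}\,\chi_x\quad(v\in\cH),\qquad R_x-R_y=d\,\chi_y^\dagger+\chi_x\,d^\dagger .
\end{equation}
The reflection of the input family is denoted $O_x$. It takes two calls, since it is a fixed reflection conjugated by $U\oplus1$.

A function $g$ on $\Sigma^n$ with values in a finite-dimensional Hilbert space $V$ also denotes an operator $\cH^{\otimes n}\to V\otimes\cH^{\otimes n}$. This operator tensors the component with values $\ba\in\Sigma^n$ by $g(\ba)$. We write $\Var g=\bE\|g-\bE g\|^2$, and $\sigma_x(g)$ is the square root of this variance for i.i.d.\ arguments with law $P_x$. For $n=1$ we write $P_xg$ for the mean. The letter $C$ denotes absolute constants.

\section{Background on factorization norms}

A \emph{kernel} is a matrix-valued function $E(x,y)$. Scalars and vectors count as matrices. Following \cite{LMRSS11,Bel15}, define
\begin{align*}
\gamma(E)&=\inf\Bigl\{\sup_x\|\Lambda_x\|\,\sup_y\|\Gamma_y\| \;:\; E(x,y)=\Lambda_x\Gamma_y\Bigr\},\\
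\Q(E)&=\inf\Bigl\{\sup_x\|\Lambda_x\|\,\sup_y\|\Gamma_y\| \;:\; E(x,y)=\Lambda_x\bigl((O_x-O_y)\otimes I\bigr)\Gamma_y\Bigr\},
\end{align*}
with finite-dimensional factorizations. We call $\Q(E)$ the \emph{cost} of $E$. It always refers to the input family. A \emph{Gram kernel} is a kernel $\ip{u_x}{u_y}$ with unit vectors $u_x$. The following rules come from taking adjoints, direct sums and tensor products of factorizations.
\begin{enumerate}[label=(F\arabic*)]
\item Both quantities obey the triangle inequality and are unchanged under $E(x,y)\mapsto E(y,x)^\dagger$.
\item $\Q(A_xEB_y)\le\sup_x\|A_x\|\,\Q(E)\,\sup_y\|B_y\|$, and likewise for $\gamma$.
\item $\Q(E\otimes F)\le\Q(E)\gamma(F)$ and $\gamma(E\otimes F)\le\gamma(E)\gamma(F)$. In particular, multiplication by a Gram kernel increases neither quantity.
\item The cost of a block-diagonal kernel is the largest cost of a block.
\end{enumerate}
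The order in (F2) matters: operators that depend on $x$ go on the left, and those that depend on $y$ go on the right.

We record one consequence. For $b\in\Sigma^n$, let $\Psi_{x,b}$ be the component of $\Psi_x=\psi_x^{\otimes n}$ with values $b$. Put $\omega_b=\ip{\Psi_{x,b}}{\Psi_{y,b}}$, so that $\kappa^n=\sum_b\omega_b$. If $\Q(E_b)\le w$ and $\alpha_x(b)\ge0$ for all $b$, then
\begin{equation}\label{eq:avg}
\sum_b\omega_b\,\alpha_x(b)\,E_b=\bigl(\bE_{b\sim P_x^n}\,\alpha_x(b)^2\bigr)^{1/2}E\qquad\text{with }\Q(E)\le w .
\end{equation}
Indeed, the left side is $\bigoplus_b(I\otimes E_b)$ placed between $(\alpha_x\Psi_x)^\dagger$ and $\Psi_y$. The same holds for weights $\alpha_y(b)$, with $b\sim P_y^n$.

The next lemma is known \cite{Bel15,BY23}. We include the argument of Belovs and Yolcu in the form that we need.

\begin{lemma}\label{lem:convert}
Let $\tau_x$ be unit vectors with $\Q(1-\ip{\tau_x}{\tau_y})<W$, where $W\ge1$. For $\epsilon\in(0,1)$, some algorithm with $\cO(W/\epsilon^2)$ calls prepares $\tau_x$ within trace distance $\epsilon$ for every $x$.
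\end{lemma}

\begin{proof}
We omit identity factors. Write $1-\ip{\tau_x}{\tau_y}=\langle a_x|(I-O_xO_y)|b_y\rangle$ with $\|a_x\|^2,\|b_x\|^2\le W$, which is possible because $O_x-O_y=O_x(I-O_xO_y)$. The left side is a Hermitian kernel, so it also equals $\langle b_x|(I-O_xO_y)|a_y\rangle$. Put $v_x=\frac12\bigl((a_x+b_x)\oplus O_x(a_x-b_x)\bigr)$. Then $\|v_x\|^2\le W$. Using $O_x(I-O_xO_y)O_y=-(I-O_xO_y)$, we obtain
\[
1+\ip{O_xv_x}{O_yv_y}=\ip{\tau_x}{\tau_y}+\ip{v_x}{v_y}.
\]
Hence a single unitary $S$ maps $|0\rangle\oplus O_xv_x$ to $\tau_x\oplus v_x$ for all $x$.

Start from $T^{-1/2}\bigl(\sum_{t=1}^T|t\rangle|0\rangle\oplus v_x\bigr)$. In round $t$, apply $O_x$ to the last summand, and then apply $S$ to the $t^{\rm th}$ and last summands. The final vector is $T^{-1/2}\bigl(\sum_t|t\rangle\tau_x\oplus v_x\bigr)$. The algorithm starts without $v_x$, so it ends within $2\sqrt{W/T}$ of $T^{-1/2}\sum_t|t\rangle\tau_x$.
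\end{proof}

Multiplying a kernel by $\kappa^n$ corresponds to holding $n$ spare copies of the state and returning them intact. We use spare copies in three ways. The first is a version of the fact that copies of a state can approximate a reflection about it \cite{LMR14}.

\begin{lemma}\label{lem:copies}
Take any family, and let $\bar\kappa=\kappa^n\cdot\frac1n\sum_{t=0}^{n-1}\kappa^t$, which is a Gram kernel.
\begin{enumerate}[label=(\alph*)]
\item $\gamma(\bar\kappa\,d)\le3/\sqrt n$ and $\gamma(\bar\kappa\,(R_x-R_y))\le9/\sqrt n$.
\item Let $\ell$ divide $n$, let $u:\Sigma^\ell\to[0,4]$, and put $\rho_x=(\bE_{P_x^\ell}u)^{1/2}$. Then $\gamma(\kappa^n(\rho_x-\rho_y))\le4\sqrt{\ell/n}$.
\item For a Gram kernel $K$ and a vector-valued function $Z$ on $\Sigma^n$,
\[
K\kappa^n(\bE_xZ-\bE_yZ)=\sigma_x(Z)E_1+\sigma_y(Z)E_2\quad\text{with }\ \Q(E_1),\Q(E_2)\le\sqrt n\,\Q(Kd).
\]
\end{enumerate}
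\end{lemma}

\begin{proof}
Let $\Pi_x=\psi_x\psi_x^\dagger$ and $\Pi_x^\perp=I-\Pi_x$.

(a) We have $d=(1-\kappa)\psi_x-\Pi_x^\perp\psi_y$. The kernel $\bar\kappa(1-\kappa)=\kappa^n(1-\kappa^n)/n$ has $\gamma\le2/n$. Let $T_t:\cH^{\otimes(n+1)}\to\cH$ apply $\Pi_x^\perp$ at position $t$ and $\psi_x^\dagger$ at all other positions. Then $\kappa^n\Pi_x^\perp\psi_y=\frac1{n+1}\sum_tT_t\psi_y^{\otimes(n+1)}$. Since $T_tT_{t'}^\dagger=0$ for $t\ne t'$, we have $\|\sum_tT_t\|\le\sqrt{n+1}$. This proves the first bound. The second follows from \eqref{eq:R}.

(b) Let $\hat u$ be the average of $u$ over $n/\ell$ disjoint blocks. Under $P_x^n$ we have $\bE(\sqrt{\hat u}-\rho_x)^2\le\Var(\hat u)/\rho_x^2\le4\ell/n$, and the left side vanishes if $\rho_x=0$. Now write
\[
\kappa^n(\rho_x-\rho_y)=\Psi_x^\dagger(\rho_x-\sqrt{\hat u})\Psi_y+\Psi_x^\dagger(\sqrt{\hat u}-\rho_y)\Psi_y .
\]

(c) We have $\kappa^n(\bE_xZ-\bE_yZ)=\Psi_x^\dagger(Z-\bE_yZ)\Psi_y-\Psi_x^\dagger(Z-\bE_xZ)\Psi_y$. The operator $\Psi_x^\dagger(Z-\bE_xZ)$ has norm at most $\sigma_x(Z)$ and annihilates $\Psi_x$. In the second term we may therefore replace $\Psi_y$ by
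\[
(I-\Pi_x^{\otimes n})\Psi_y=-\sum_{t=1}^n\bigl(\Pi_x^{\otimes(t-1)}\otimes\Pi_x^\perp\otimes I\bigr)\bigl(\psi_y^{\otimes(t-1)}\otimes d\otimes\psi_y^{\otimes(n-t)}\bigr).
\]
The projections on the right are mutually orthogonal, so they form a row of norm at most $1$. After multiplication by $K$, the column of $n$ vectors has cost at most $\sqrt n\,\Q(Kd)$. By (F1), the same bound holds for $K\Psi_x^\dagger(I-\Pi_y^{\otimes n})$. This handles the first term, because $(Z-\bE_yZ)\Psi_y$ has norm $\sigma_y(Z)$ and is annihilated by $\Pi_y^{\otimes n}$.
\end{proof}

\section{Upper Bounds}

We cut the tree into $\cO(\log\log N)$ stages and build a family for the output of each stage. The induction tracks two properties. Let $K$ be a Gram kernel. We say that a family is \emph{$w$-cheap given $K$} if the following hold.
\begin{itemize}
\item[(M)] For every vector-valued $g$ on $\Sigma$, we have $K(P_xg-P_yg)=\sigma_x(g)E_1+\sigma_y(g)E_2$ with $\Q(E_1),\Q(E_2)\le w$.
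\item[(S)] For every $A\subseteq\Sigma$, we have $K\one_Ad=\bigl(1+\sqrt s\,P_x(A)^{1/8}\bigr)E$ with $\Q(E)\le w$.
\end{itemize}
Taking $A=\Sigma$ and using \eqref{eq:R} gives
\begin{equation}\label{eq:full}
\Q(Kd)\le2\sqrt s\,w,\qquad \Q(K(R_x-R_y))\le6\sqrt s\,w .
\end{equation}
So a full sample costs about $\sqrt s\,w$, while means and rare events cost only about $w$. We will see that the next stage relies mainly on the two cheaper operations.

\subsection{A subsampled pool}

Let $\Phi:\Sigma^L\to\Sigma$ be any randomized map, and put $m=4L$. For $\ba\in\Sigma^m$ and $\xi\in\{0,1\}^m$, apply $\Phi$ to the first $L$ entries $a_i$ that have $\xi_i=1$. If there are fewer than $L$, output a fixed symbol. Let $F_z(\ba,\xi)$ be the probability of the output $z$. For uniformly random $\xi$ and $T\subseteq[m]$, define the unit vector
\[
f^T(\ba)=\Bigl(\sqrt{\bE[F_z(\ba,\xi)\mid \xi_i=0\text{ for all }i\in T]}\Bigr)_{z\in\Sigma}.
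\]
It does not depend on the entries $a_i$ with $i\in T$. Write $f=f^\emptyset$ and $p_z=f_z^2$. From a family $\psi_x$ we define a new family
\begin{equation}\label{eq:new}
\psi'_x=R_x^{\otimes m}\,f\,\psi_x^{\otimes m},
\end{equation}
whose first register holds $z$ and whose garbage is the $m$ pool positions. Its law is $P'_x(z)=\bE_{P_x^m}\,p_z$. This is the law of $\Phi$ on $L$ independent samples from $P_x$, except that the output is replaced by the fixed symbol with probability at most $e^{-L/2}$, by Hoeffding's inequality.

Define the differences
\[
\nabla_{ii}=f-f^{\{i\}},\qquad \nabla_{ik}=f-f^{\{i\}}-f^{\{k\}}+f^{\{i,k\}}\quad(i\ne k).
\]
The size of the summary enters the proof only through the next lemma.

\begin{lemma}\label{lem:diff}
For every $\ba\in\Sigma^m$ and $B\subseteq\Sigma$, with $p_B=\sum_{z\in B}p_z(\ba)$,
\[
\sum_i\|\one_B\nabla_{ii}(\ba)\|^2\le Cs\sqrt{p_B},\qquad \sum_{i,k}\|\one_B\nabla_{ik}(\ba)\|^2\le Cs^2\sqrt{p_B}.
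\]
\end{lemma}

\begin{proof}
Fix $\ba$ and $z$. The function $F=F_z(\ba,\cdot)$ takes values in $[0,1]$ and has mean $p=p_z$. If $p=0$, all differences vanish. Otherwise put $\ell=\ln(e/p)$. The hypercontractive inequality \cite[Ch.~9]{OD14} states that $\sum_S\rho^{|S|}\hat F(S)^2\le\|F\|_{1+\rho}^2$ for $\rho\in[0,1]$. At $\rho=1/\ell$ the right side is at most $p^{2-2\rho}\le Cp^2$. So $\beta_i=\hat F(\{i\})/p$ and $\beta_{ik}=\hat F(\{i,k\})/p$ satisfy
\[
\sum_i\beta_i^2\le C\ell,\qquad\sum_{i\ne k}\beta_{ik}^2\le C\ell^2 .
\]
Moreover $f_z^{\{i\}}=\sqrt{p(1+\beta_i)}$ and $f_z^{\{i,k\}}=\sqrt{p(1+\beta_i+\beta_k+\beta_{ik})}$. Since $|1-\sqrt{1+\beta}|\le|\beta|$,
\begin{equation}\label{eq:first}
\sum_i(\nabla_{ii})_z^2\le Cp\ell .
\end{equation}

Call $i$ heavy if $|\beta_i|>1/4$. There are at most $C\ell$ heavy indices. If $i\ne k$ and neither is heavy, then $|(\nabla_{ik})_z|\le\sqrt p\,(|\beta_i\beta_k|+\sqrt2\,|\beta_{ik}|)$. Here we used that the square root has second derivative bounded by $1$ on $[1/2,3/2]$. The squares of these terms sum to at most $Cp\ell^2$.

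For a heavy $i$, apply \eqref{eq:first} both to $F$ and to its restriction to $\xi_i=0$. The restriction has mean $p'\le\min(2p,1)$, so $p'\ln(e/p')\le2p\ell$. This gives $\sum_{k\ne i}(\nabla_{ik})_z^2\le Cp\ell$. Altogether, $\sum_{i,k}(\nabla_{ik})_z^2\le Cp\ell^2$.

It remains to sum over $z\in B$. If $z$ is drawn from $(p_z)$, then $\ln(1/p_z)>s+t$ with probability at most $e^{-t}$. Thus $\sum_zp_z\ln^{2r}(e/p_z)\le Cs^{2r}$ for $r=1,2$. Cauchy--Schwarz gives $\sum_{z\in B}p_z\ln^r(e/p_z)\le Cs^r\sqrt{p_B}$.
\end{proof}

Write $[v,\psi]_i$ for the tensor product with $v$ at position $i$ and $\psi$ at the other $m-1$ positions. Let $R_x^{\ne i}$ apply $R_x$ at every position except $i$, and let $\bE_i^x$ average over $a_i\sim P_x$. Define a linear map on $\cH$ by
\[
J_xv=\sum_{i=1}^mR_x^{\ne i}\,(f-\bE_i^xf)\,[v,\psi_x]_i .
\]
Also put
\[
u_x(a)=\sum_{i,k}\bE\bigl[\|\nabla_{ik}\|^2\,\big|\,a_i=a\bigr],
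\]
where the notation means that $a_i$ is set to $a$ and the other entries are i.i.d.\ with law $P_x$. Lemma~\ref{lem:diff} gives $P_xu_x\le Cs^2$.

\begin{lemma}\label{lem:J}
Let $v_a$ be the component of $v\in\cH$ with value $a$. Then
\begin{enumerate}[label=(\alph*)]
\item $\|\one_BJ_x\|\le C\sqrt m\,\bigl(1+\sqrt s\,P'_x(B)^{1/8}\bigr)$ for every $B\subseteq\Sigma$;
\item $\|J_xv\|^2\le\sum_a\|v_a\|^2\,\bigl(2u_x(a)+Cs^2\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop $x$. Put $h_{ii}=(I-\bE_i)f$, and $h_{ik}=(I-\bE_i)(I-\bE_k)f$ for $i\ne k$. These have norm at most $2$ and $4$ pointwise. They do not change if $f$ is replaced by $\nabla_{ii}$ and $\nabla_{ik}$ respectively. Put $\theta(a)=\ip{\psi_a}{v_a}/P(a)$, with $\theta(a)=0$ if $P(a)=0$. Then $P(a)|\theta(a)|^2\le\|v_a\|^2$. We claim that
\begin{equation}\label{eq:J}
\|\one_BJv\|^2=\sum_{i}\sum_a\|v_a\|^2\,\bE\bigl[\|\one_Bh_{ii}\|^2\,\big|\,a_i=a\bigr]+\sum_{i\ne k}\bE\bigl[\|\one_Bh_{ik}\|^2\,\overline{\theta(a_i)}\,\theta(a_k)\bigr].
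\end{equation}
The diagonal terms are immediate. In the inner product of the $i^{\rm th}$ and $k^{\rm th}$ summands, the reflections cancel outside positions $i$ and $k$. At those two positions a single $R$ stands between vectors of $\cH$, where it acts as $I-\psi\psi^\dagger$. At a position that holds $\psi$ multiplied by a function, this projection subtracts the mean of the function. So the inner product is that of $\one_Bh_{ik}[v,\psi]_i$ with $\one_Bh_{ik}[v,\psi]_k$, which proves \eqref{eq:J}.

(a) The first sum in \eqref{eq:J} is at most $4m\|v\|^2$. By Cauchy--Schwarz and the independence of $a_i$ and $a_k$, the second is at most
\[
\|v\|^2\sum_{i\ne k}\bigl(\bE\|\one_Bh_{ik}\|^4\bigr)^{1/2}\le4m\|v\|^2\Bigl(\sum_{i\ne k}\bE\|\one_Bh_{ik}\|^2\Bigr)^{1/2}.
\]
Since $h_{ik}$ is an orthogonal projection of $\nabla_{ik}$, Lemma~\ref{lem:diff} and Jensen's inequality bound the last sum by $Cs^2P'(B)^{1/2}$.

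(b) Take $B=\Sigma$ and use $2|\theta(a_i)\theta(a_k)|\le|\theta(a_i)|^2+|\theta(a_k)|^2$. This gives
\[
\|Jv\|^2\le\sum_a\|v_a\|^2\sum_{i,k}\bE\bigl[\|h_{ik}\|^2\,\big|\,a_i=a\bigr].
\]
For $k\ne i$, the map $I-\bE_k$ is an $L^2$ contraction when $a_i$ is fixed. So for all $i,k$ the last expectation is at most $2\,\bE[\|\nabla_{ik}\|^2\mid a_i=a]+2\,\bE\|\nabla_{ik}\|^2$. Summing over $i$ and $k$ gives $2u(a)+2Pu$.
\end{proof}

\subsection{One stage}

\begin{prop}\label{prop:step}
Suppose that $\psi_x$ is $w$-cheap given $K$, and that $m\ge s^7$. Put $n=m^5$. Then the family \eqref{eq:new} is $C\sqrt m\,w$-cheap given $K'=K\kappa^n\bar\kappa$.
\end{prop}

\begin{proof}
Each term below uses only some of the Gram factors of $K'$. By (F3), the remaining factors do no harm. We regard $b\in\Sigma^n$ as $m^4$ blocks of length $m$. For a block $\ba$, we write $\ba^{i\leftarrow a}$ for the result of replacing its $i^{\rm th}$ entry by $a$.

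\medskip\noindent{\bf Step 1: property (M).} Given $g$ on $\Sigma$, put $G(\ba)=\sum_zp_z(\ba)g(z)$. For a law $P$ with image $P'$, we have $\bE G=P'g$ and $V:=\Var G\le\Var_{P'}g$. Let
\[
g_P(a)=\sum_i\bE[G\mid a_i=a].
\]
Orthogonality gives $\sum_i\Var\bE[G\mid a_i]\le V$, so $\Var_Pg_P\le mV$.

Let $g_b(a)$ be the average of $\sum_iG(\ba^{i\leftarrow a})$ over the blocks $\ba$ of $b$. This function is defined without reference to $P$. For $b\sim P^n$ it is an average of $m^4$ independent unbiased estimates of $g_P$, each with expected variance at most $m^2V$. Therefore
\begin{equation}\label{eq:gb}
\bE_b\Var_P(g_b-g_P)\le V/m^2,\qquad \bE_b\Var_Pg_b\le2mV .
\end{equation}

On a second sample of size $n$, let $Z_b$ be the average of $G$ over all ordered $m$-tuples of distinct positions, minus the average of $g_b$ over all positions. Its mean is $P'g-Pg_b$. In the Hoeffding decomposition \cite{Hoe48}, the first-order part of $Z_b$ has variance $\Var_P(g_P-g_b)/n$. For $r\ge2$, the part of order $r$ has $\binom mr/\binom nr\le(m/n)^2$ times the variance of the corresponding part of the symmetrization of $G$. Hence
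\begin{equation}\label{eq:Zb}
n\,\bE_b\Var Z_b\le V/m^2+m^2V/n\le2V/m^2 .
\end{equation}
Now expand one factor $\kappa^n$:
\[
K\kappa^{2n}(P'_xg-P'_yg)=\sum_b\omega_b\,K\kappa^n(P_xg_b-P_yg_b)+\sum_b\omega_b\,K\kappa^n(\bE_xZ_b-\bE_yZ_b).
\]
To the first sum apply (M), then \eqref{eq:avg} and \eqref{eq:gb}. To the second apply Lemma~\ref{lem:copies}(c) and \eqref{eq:full}, then \eqref{eq:avg} and \eqref{eq:Zb}. We obtain (M) for the new family, with cost at most $\sqrt{2m}\,w+2\sqrt{2s}\,w/m\le C\sqrt m\,w$.

\medskip\noindent{\bf Step 2: linearizing the new state.} Write $E\approx F$ if $\Q(K'(E-F))\le Cw$. Consider a tensor product of two kernels, each equal to $d$, $d^\dagger$ or $R_x-R_y$. Apply \eqref{eq:full} to one factor and Lemma~\ref{lem:copies}(a) to the other. After multiplication by $K'$, the product has cost at most $Cw\sqrt{s/n}\le Cw/m^2$. So $\cO(m^2)$ such terms can be dropped. Telescoping twice gives
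\[
\psi_x^{\otimes m}-\psi_y^{\otimes m}\approx\sum_i[d,\psi_y]_i,\qquad R_x^{\otimes m}-R_y^{\otimes m}\approx\sum_iR_x^{\ne i}(R_x-R_y)_i .
\]
Substitute these into
\[
\psi'_x-\psi'_y=R_x^{\otimes m}f\,(\psi_x^{\otimes m}-\psi_y^{\otimes m})+(R_x^{\otimes m}-R_y^{\otimes m})\,f\psi_y^{\otimes m},
\]
as (F2) permits. We get
\[
\psi'_x-\psi'_y\approx\sum_iR_x^{\ne i}\Bigl((R_x)_i\,f\,[\psi_x,\psi_y]_i-(R_y)_i\,f\,\psi_y^{\otimes m}\Bigr).
\]
Fix the values at the other positions. By \eqref{eq:R}, the bracket at position $i$ is
\[
f\psi_x+(\bE_i^xf)\chi_x-f\psi_y-(\bE_i^yf)\chi_y=(\bE_i^xf-\bE_i^yf)\,\chi_x+(f-\bE_i^yf)\,d .
\]

We may change $y$ to $x$ in everything that accompanies the final $d$. Indeed, $[d,\psi_x]_i-[d,\psi_y]_i$ telescopes into $m-1$ terms with two factors $d$, and $f$ acts on their left. Also, $(\bE_i^yf)[d,\psi_y]_i$ is the tensor product of $d$ with $(\psi_y^\dagger)_if\psi_y^{\otimes m}$, and
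\[
(\psi_x^\dagger)_if\psi_x^{\otimes m}-(\psi_y^\dagger)_if\psi_y^{\otimes m}=(\psi_x^\dagger)_if\,(\psi_x^{\otimes m}-\psi_y^{\otimes m})+(d^\dagger)_if\psi_y^{\otimes m}.
\]
After multiplication by $\bar\kappa$, this has $\gamma\le3(m+1)/\sqrt n$. Summed over $i$, both changes are negligible. Thus
\begin{equation}\label{eq:split}
\psi'_x-\psi'_y\approx\sum_iR_x^{\ne i}\bigl((\chi_x)_i\otimes Y_i\bigr)+J_xd,\qquad Y_i=(\bE_i^xf-\bE_i^yf)\,\psi_y^{\otimes(m-1)} .
\end{equation}
Fix $B\subseteq\Sigma$. To prove (S), we treat the two terms of \eqref{eq:split} after applying $\one_B$.

\medskip\noindent{\bf Step 3: the first term consists of means.} Fix $i$. For the values $r\in\Sigma^{m-1}$ at the other positions, let $g_r(a)$ be $\one_B\nabla_{ii}$ evaluated with $a_i=a$. Since $f^{\{i\}}$ does not depend on $a_i$, the vector $\one_BY_i$ is the block-diagonal kernel $\bigoplus_r(P_xg_r-P_yg_r)\otimes I$ applied to $\psi_y^{\otimes(m-1)}$.

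Put $\nu_x(r)=(P_x\|g_r\|^2)^{1/2}\ge\sigma_x(g_r)$. By (M) there are kernels $E_{1,r},E_{2,r}$ of cost at most $w$ with
\[
K(P_xg_r-P_yg_r)=\nu_y(r)(E_{1,r}+E_{2,r})+(\nu_x(r)-\nu_y(r))E_{1,r}.
\]
By Lemma~\ref{lem:copies}(b), the last term has cost at most $4w/\sqrt n$ after multiplication by $\kappa^n$. In the first term, absorb $\nu_y(r)$ into $\psi_y^{\otimes(m-1)}$. The resulting vector has norm
\[
\rho_{i,y}=\bigl(\bE_{P_y^m}\|\one_B\nabla_{ii}\|^2\bigr)^{1/2}.
\]
A second use of Lemma~\ref{lem:copies}(b), with $\ell=m$, replaces $\rho_{i,y}$ by $\rho_{i,x}$. We conclude that
\[
K'\one_BY_i=\rho_{i,x}E_i+E_i',\qquad \Q(E_i)\le2w,\quad \Q(E_i')\le Cw/m^2 .
\]
The terms $E_i'$ are negligible. Write the sum of the others over $i$ as a row with entries $\rho_{i,x}R_x^{\ne i}(\chi_x)_i$, times $\bigoplus_iE_i$, times a column of $m$ ones. By Lemma~\ref{lem:diff}, the row has norm at most
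\[
\Bigl(2\sum_i\rho_{i,x}^2\Bigr)^{1/2}\le C\sqrt s\,P'_x(B)^{1/4}.
\]
The column has norm $\sqrt m$. So this term has the form required by (S), with cost $C\sqrt m\,w$.

\medskip\noindent{\bf Step 4: the second term is concentrated on a rare event.} Let $\hat u_b(a)$ be the average of $\sum_{i,k}\|\nabla_{ik}(\ba^{i\leftarrow a})\|^2$ over the blocks $\ba$ of $b$. For $b\sim P_x^n$ this is an average of $m^4$ independent variables in $[0,16m^2]$ with mean $u_x(a)$. Thus $\bE_b|\hat u_b(a)-u_x(a)|\le16$. Define
\[
A_b=\{a:\hat u_b(a)>m/s\},
\]
which does not depend on $x$ or $y$. Then
\begin{equation}\label{eq:rare}
\bE_bP_x(A_b)\le Cs^3/m\le Cs^{-4},\qquad u_x(a)\,\bP_b[a\notin A_b]\le m/s+16 .
\end{equation}
Split
\[
K\kappa^n\,\one_BJ_xd=\one_BJ_x\sum_b\omega_b\,K\one_{A_b}d+\one_B\sum_b\omega_b\,J_x\one_{A_b^c}\,Kd .
\]
By (S), \eqref{eq:avg}, Jensen's inequality and \eqref{eq:rare}, the first sum over $b$ has cost at most
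\[
w\sup_x\bigl(1+\sqrt s\,(\bE_bP_x(A_b))^{1/8}\bigr)\le Cw .
\]
Lemma~\ref{lem:J}(a) then puts the first term in the form required by (S), with cost $C\sqrt m\,w$.

The second sum equals $\Lambda_x(\Psi_y\otimes Kd)$, where $\Lambda_x=\sum_b\Psi_{x,b}^\dagger\otimes J_x\one_{A_b^c}$. We have $\Lambda_x\Lambda_x^\dagger=J_xD_xJ_x^\dagger$, where $D_x$ is multiplication by $\bP_b[a\notin A_b]$. Lemma~\ref{lem:J}(b) and \eqref{eq:rare} give
\[
\|\Lambda_x\|^2=\|J_xD_x^{1/2}\|^2\le2(m/s+16)+Cs^2\le Cm/s .
\]
By \eqref{eq:full}, the second sum has cost at most $C\sqrt{m/s}\cdot\sqrt s\,w=C\sqrt m\,w$. Together with Steps 2 and 3, this proves (S).
\end{proof}

\subsection{The whole tree}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L_0$ be the least power of two that is at least $\max(s^7,8\lambda)$. If $N<L_0$, then $s\le N^{1/8}$ forces $N=\cO(\lambda)$. In that case we run the merge procedure reversibly, at $N$ calls per call of $\cB$. Assume from now on that $N\ge L_0$.

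\medskip\noindent{\bf The stages.} We choose powers of two $L_1,\dots,L_k\ge L_0$ with product $N$. Put $N_j=L_1\cdots L_j$, with $N_0=1$, and $r_j=N/N_j$. Let $L_{j+1}$ be the least power of two that is at least $\max(L_0,r_j^{1/10})$. If this choice would leave $r_{j+1}<L_0$, take $L_{j+1}=r_j$ instead and stop. Since $r_{j+1}\le r_j^{9/10}$, we have $k=\cO(\log\lambda)$. We also have
\begin{equation}\label{eq:sched}
L_{j+1}^5\le32\,L_0^{10}\sqrt{r_j}.
\end{equation}
Before the last stage this follows from $L_{j+1}\le2L_0r_j^{1/10}$. At the last stage it follows from $r_j<2L_0^2r_j^{1/10}$.

Let $\Phi_j:\Sigma^{L_j}\to\Sigma$ be the part of the merge procedure between heights $\log_2N_{j-1}$ and $\log_2N_j$. Starting from the input family $\psi^{(0)}$, apply \eqref{eq:new} with $\Phi_1,\dots,\Phi_k$ to obtain $\psi^{(1)},\dots,\psi^{(k)}$. Write $\kappa_j$ and $d_j$ for the kernels of $\psi^{(j)}$.

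We have $d_0=(O_x-O_y)e$, so $\Q(d_0)\le1$. By Lemma~\ref{lem:copies}(c) with $n=1$, the input family is $1$-cheap given $K_0=\kappa_0$. By Proposition~\ref{prop:step}, the family $\psi^{(j)}$ is $w_j$-cheap given $K_j$, where
\[
w_j=C^j\sqrt{N_j}\le\lambda^{\cO(1)}\sqrt{N_j},\qquad K_{j+1}=K_j\cdot\frac1{n_j}\sum_{t=2n_j}^{3n_j-1}\kappa_j^t,\qquad n_j=(4L_{j+1})^5 .
\]

\medskip\noindent{\bf The cost.} The reflection $R^{(k)}_x$ is a code of the law $P_x^{(k)}$ of $\psi^{(k)}_x$, with initial state $e$. (To put it in the form of a code, enlarge the garbage register by one dimension, choose $e$ in the new part, and act as the identity on the other new vectors.) Let $\zeta_x$ be the final state of $\cB$ on this code, with measurements deferred. Telescoping over the $q$ calls and using \eqref{eq:full},
\[
\Q\bigl(K_k(1-\ip{\zeta_x}{\zeta_y})\bigr)=\Q\bigl(\zeta_x^\dagger\,K_k(\zeta_x-\zeta_y)\bigr)\le6q\sqrt s\,w_k .
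\]
Likewise, $1-\kappa_j^t=(1+\dots+\kappa_j^{t-1})\,(\psi_x^{(j)})^\dagger d_j$ gives $\Q(K_j-K_{j+1})\le6n_j\sqrt s\,w_j$, and $\Q(1-K_0)\le1$.

Write $K_k=\ip{\varphi_x}{\varphi_y}$ with unit vectors $\varphi_x$, and put $\tau_x=\varphi_x\otimes\zeta_x$. Adding the bounds above and using \eqref{eq:sched},
\[
\Q(1-\ip{\tau_x}{\tau_y})\le1+6\sqrt s\sum_{j<k}n_jw_j+6q\sqrt s\,w_k\le\lambda^{\cO(1)}\sqrt{Ns}\,\bigl(L_0^{10}+q\bigr).
\]
By Lemma~\ref{lem:convert}, we can prepare $\tau_x$ within $\epsilon/2$ with the stated number of calls. We then perform the final measurement of $\cB$ on $\zeta_x$.

\medskip\noindent{\bf The error.} The law $P_x^{(k)}$ is that of the merge procedure in which each of at most $N$ block outputs is replaced by a fixed symbol with probability at most $e^{-L_0/2}$. So it is within $\vartheta=Ne^{-L_0/2}$ of $P^\star$ in total variation. Rescale the components of $\psi_x^{(k)}$ so that its law becomes $P^\star$, choosing any direction for a component that vanishes. This moves the vector by at most $\sqrt{2\vartheta}$, and hence moves the reflection by at most $4\sqrt\vartheta$. The new reflection is a code of $P^\star$. The output law of $\cB$ changes by at most $4q\sqrt\vartheta\le\epsilon/2$, since $L_0\ge8\lambda$.
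\end{proof}

\section{Lower bounds}

The OR of $N$ samples is a merge procedure with $s=1$. So the factor $\sqrt N$ is necessary, by the reduction from search that is used in \cite{BSW24}. To obtain the dependence on $q$ and $s$, we reduce from counting. Nayak and Wu \cite{NW99} showed that distinguishing $M$-bit strings of weight $t$ from those of weight $t+1$, with bounded error, takes $\Omega(\sqrt{(t+1)(M-t)})$ quantum queries.

\begin{theorem}\label{thm:lower}
There is a constant $C_0$ with the following property. Let $N\ge2$ be a power of two, let $q\ge1$, put $\lambda=\log_2(qN)$, and suppose that $C_0\lambda^2\le s\le N$. For some merge procedure with $N$ samples and $s$-bit summaries, any quantum algorithm that samples within total variation distance $1/10$ of $(P^\star)^{\otimes q}$ on every code makes $\Omega(q\sqrt{Ns}/\lambda^{3/2})$ calls.
\end{theorem}

\begin{proof}
Put $M=\lfloor qN/(10\lambda)\rfloor$, $k=\lfloor s/\lambda\rfloor-1$ and $t=\lfloor kM/(12N)\rfloor$. For large $C_0$ we have $M\ge qN/(20\lambda)$ and $k\ge240\lambda$. Consider an $M$-bit string of weight $t$ or $t+1$. A sample picks a uniform position $i$. Its summary is $\{i\}$ if the bit there is $1$, and is empty otherwise. A call to this code takes $\cO(1)$ queries to the string. Summaries merge by union, and a set with more than $k$ elements becomes an absorbing overflow symbol. There are at most $(M+1)^k+1\le2^s$ summaries.

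In one run, the expected number of samples that hit a $1$ is at most $N(t+1)/M\le k/12+20\lambda\le k/6$. By the Chernoff bound, the run overflows with probability at most $2^{-k}$. A given position is missed by all $q$ runs with probability at most $e^{-10\lambda}$. So the $q$ roots list all the ones of the string with probability at least $1-q2^{-k}-Me^{-10\lambda}\ge0.9$.

A sampler with error $1/10$ therefore finds the weight with probability at least $0.8$. Since $t+1\ge kM/(12N)$ and $t\le M/12$, it makes $\Omega(M\sqrt{k/N})=\Omega(q\sqrt{Ns}/\lambda^{3/2})$ calls.
\end{proof}

\section{A $\delta$-independent algorithm; Takeaway}\label{sec:takeaway}

We return to the question of \cite{BSW24}. The classical sample mean $\bar X_N$ has no cutoff to tune, and its quantum simulation inherits this property.

\begin{prop}\label{prop:mean}
For every sufficiently large power of two $N$, there is a quantum algorithm that makes $\sqrt N\log^{\cO(1)}N$ calls and receives no information about the distribution, with the following property. For every real random variable $X$, its output $\hat\mu$ can be coupled with $\bar X_N$ so that
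\[
\bP\bigl[|\hat\mu-\bar X_N|>1/N\bigr]\le\frac1{\log_2N}+N\,\bP[|X|>N^2].
\]
\end{prop}

\begin{proof}
Clip each sample to $[-N^2,N^2]$ and round it to a multiple of $1/N$. Merge by addition, so that $s=\cO(\log N)$. Apply Theorem~\ref{thm:main} with $q=1$ and $\epsilon=1/\log_2N$, and divide the output by $N$.
\end{proof}

The right side tends to zero whenever $\bE|X|<\infty$. Suppose that $C_{1+\delta}=\bE|X|^{1+\delta}$ is finite for some $\delta\in(0,1]$. The inequality of von Bahr and Esseen \cite{vBE65} gives $\bE|\bar X_N-\bE X|^{1+\delta}\le8C_{1+\delta}N^{-\delta}$. For a fixed law, the error is therefore at most $\eta$ with probability $0.8$ once the budget is $\tilde{\cO}(\eta^{-(1+\delta)/2\delta})$. This is the exponent of \cite{BSW24}, attained for all $\delta$ by one algorithm. The algorithm is given a budget, and certifying a prescribed accuracy still requires prior information. If only this rate is wanted, estimators that choose the cutoff from the data, in the manner of \cite{Ham21}, are much simpler. Proposition~\ref{prop:mean} adds the whole law of the error.

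The same reasoning applies to other side information. If a classical estimator exploits it by a merge procedure with polylogarithmic summaries, then the estimator can be simulated with about the square root of its sample size. The simulation is faithful even on distributions for which the side information is wrong. Besides sums, this covers maxima, the quantile sketches of \cite{ACH13} at fixed accuracy, and products of random matrices of fixed size with rounding at each merge, provided that the numbers involved have polylogarithmically many bits.

\subsection{The Pareto distribution -- a case study}

Let $\bP[X>t]=t^{-\alpha}$ for $t\ge1$, with $1<\alpha<2$. Classically, $N^{1-1/\alpha}(\bar X_N-\bE X)$ converges to an $\alpha$-stable law. By Proposition~\ref{prop:mean}, $N^{1-1/\alpha}(\hat\mu-\bE X)$ converges to the same law. Accuracy $\eta$ thus takes $\tilde{\cO}(\eta^{-\alpha/(2\alpha-2)})$ calls. This matches the ideal algorithm in the case study of \cite{BSW24}, which is told the probability of every dyadic interval.

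For a nonlinear example, take a single-server queue with i.i.d.\ Pareto service times and i.i.d.\ interarrival times, both recorded on a grid of $\cO(\log N)$ bits. The waiting times obey $W_{j+1}=\max(W_j+X_j,0)$, where $W_0=0$ and the $X_j$ are i.i.d. Maps of the form $w\mapsto\max(w+a,b)$ are closed under composition. So the pair $(a,b)$ is a mergeable summary with $\cO(\log N)$ bits. The table compares Corollary~\ref{cor:main} with the direct methods, counting calls to the code of $X_j$. None of the entries uses the Pareto form or the stability of the queue.

\begin{center}
\begin{tabular}{l|c|c}
Method & One draw of $W_N$ & $\bP[W_N>t]$ within $\eta$\\\hline
Direct classical simulation & $N$ & $\cO(N/\eta^2)$\\[2pt]
Direct quantum Monte Carlo & $N$ & $\cO(N/\eta)$\\[2pt]
Corollary~\ref{cor:main} (fixed $\epsilon$) & $\tilde{\cO}(\sqrt N)$ & $\tilde{\cO}(\sqrt N/\eta)$
\end{tabular}
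\end{center}

\noindent{\bf Conclusion:} A small mergeable summary suffices for a quadratic saving in calls, whatever the tails of the distribution. Two questions remain open. For a single run, our upper bound is $\sqrt N s^{\cO(1)}$ and our lower bound is $\sqrt{Ns}$, up to logarithmic factors, and we do not know the true power of $s$. Also, Lemma~\ref{lem:convert} does not give an efficient circuit, and we do not know which merge procedures admit the same speed-up in total running time.

\begin{thebibliography}{COPW26}

\bibitem[ACH+13]{ACH13}
P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei, and K.~Yi.
Mergeable summaries. \emph{ACM Transactions on Database Systems}, 38(4), 2013.

\bibitem[Amb07]{Amb07}
A.~Ambainis. Quantum walk algorithm for element distinctness. \emph{SIAM Journal on Computing}, 37(1):210--239, 2007.

\bibitem[AS19]{AS19}
S.~Apers and A.~Sarlette. Quantum fast-forwarding: Markov chains and graph property testing. \emph{Quantum Information and Computation}, 19, 2019.

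\bibitem[BCSS23]{BCSS23}
X.~Bonnetain, A.~Chailloux, A.~Schrottenloher, and Y.~Shen. Finding many collisions via reusable quantum walks. In \emph{EUROCRYPT}, 2023.

\bibitem[Bel15]{Bel15}
A.~Belovs. Variations on quantum adversary. arXiv:1504.06943, 2015.

\bibitem[BHSW25]{BHSW25}
J.~Blanchet, Y.~Hamoudi, M.~Szegedy, and G.~Wang. Quantum speedup of non-linear Monte Carlo problems. arXiv:2502.05094, 2025.

\bibitem[Bla23]{Bla23}
G.~Blanc. Subsampling suffices for adaptive data analysis. arXiv:2302.08661, 2023.

\bibitem[BSW24]{BSW24}
J.~Blanchet, M.~Szegedy, and G.~Wang. Quadratic speed-up in infinite variance quantum Monte Carlo. arXiv:2401.07497, 2024.

\bibitem[BY23]{BY23}
A.~Belovs and D.~Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.

\bibitem[CHJ22]{CHJ22}
A.~Cornelissen, Y.~Hamoudi, and S.~Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. In \emph{STOC}, 2022.

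\bibitem[COPW26]{COPW26}
S.~Chen, R.~O'Donnell, A.~Pelecanos, and J.~Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.

\bibitem[FMS+10]{FMS10}
J.~Feldman, S.~Muthukrishnan, A.~Sidiropoulos, C.~Stein, and Z.~Svitkina. On distributing symmetric streaming computations. \emph{ACM Transactions on Algorithms}, 6(4), 2010.

\bibitem[Ham21]{Ham21}
Y.~Hamoudi. Quantum sub-Gaussian mean estimator. In \emph{ESA}, 2021.

\bibitem[Hei02]{Hei02}
S.~Heinrich. Quantum summation with an application to integration. \emph{Journal of Complexity}, 18(1):1--50, 2002.

\bibitem[Hoe48]{Hoe48}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19(3):293--325, 1948.

\bibitem[KO23]{KO23}
R.~Kothari and R.~O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. In \emph{SODA}, pages 1186--1215, 2023.

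\bibitem[LLA+26]{LLA26}
B.~Luo, C.~Liu, J.~Allcock, S.~Zhang, and J.~C.~S. Lui. Quantum speedups for stochastic optimization with heavy-tailed noise. arXiv:2607.25492, 2026.

\bibitem[LMR+11]{LMRSS11}
T.~Lee, R.~Mittal, B.~W. Reichardt, R.~\v{S}palek, and M.~Szegedy. Quantum query complexity of state conversion. In \emph{FOCS}, 2011.

\bibitem[LMR14]{LMR14}
S.~Lloyd, M.~Mohseni, and P.~Rebentrost. Quantum principal component analysis. \emph{Nature Physics}, 10:631--633, 2014.

\bibitem[Mon15]{Mon15}
A.~Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proceedings of the Royal Society A}, 471(2181):20150301, 2015.

\bibitem[NW99]{NW99}
A.~Nayak and F.~Wu. The quantum query complexity of approximating the median and related statistics. In \emph{STOC}, 1999.

\bibitem[O'D14]{OD14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[vBE65]{vBE65}
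B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics}, 36(1):299--303, 1965.

\bibitem[WZ23]{WZ23}
Q.~Wang and Z.~Zhang. Quantum lower bounds by sample-to-query lifting. arXiv:2308.01794, 2023.

\bibitem[ZZN+26]{ZZN26}
H.~Zhao, A.~Zlokapa, H.~Neven, R.~Babbush, J.~Preskill, J.~R. McClean, and H.-Y. Huang. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639, 2026.

\end{thebibliography}

\end{document}
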